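# How Much Can the Cavity Be Misread? Sharp Error Rates for the Bayes Factor in Uniform Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately must a discrete diffusion sampler convert its cavity head into a denoiser? The exact conversion multiplies the cavity by a Bayes factor. Samplers in the literature also omit this factor, apply it twice, or combine it with a temperature. For uniform diffusion in continuous time, with the exact cavity and a fixed vocabulary, we determine the worst-case cost of each choice up to constants.

Raise the cavity to a power $a\ge1$ and the Bayes factor to a power $\gamma\ge0$, stop at noise level $\beta$, and measure the per-token distance from the output to the data support. The exact conversion has error of order $\beta$. The order is $(\log1/\beta)^{-a/(a-\gamma)}$ if $\gamma<a$, is $(\log1/\beta)^{-1/(a-1)}$ if $\gamma=a>1$, and is constant if $\gamma>a$. There is one exception: on binary tokens, omitting the Bayes factor leaves every marginal exact. Thus any other change of the exponents turns a polynomially small stopping noise into a stretched-exponentially small one, or prevents convergence altogether.

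**Table 1.** Worst-case fraction of tokens that must be changed to make the output valid (Theorem 1).

| Reading of the cavity | $(a,\gamma)$ | Order of the error |
|---|---|---|
| Exact conversion | $(1,1)$ | $\beta$ |
| Cavity read as a denoiser, two tokens | $(1,0)$ | $\beta$ |
| Cavity read as a denoiser, three or more tokens | $(1,0)$ | $(\log1/\beta)^{-1}$ |
| Temperature $T<1$ before the conversion | $(1/T,1)$ | $(\log1/\beta)^{-1/(1-T)}$ |
| Temperature $T<1$ after the conversion | $(1/T,1/T)$ | $(\log1/\beta)^{-T/(1-T)}$ |
| Denoiser read as a cavity | $(1,2)$ | $1$ |

## 1 Introduction

A uniform diffusion model trained through the bridge plug-in learns the *cavity*, the law of a clean token given the noisy tokens at all other positions (Casado Noguerales et al., 2026; Gourevitch et al., 2026). Multiplying the cavity by the likelihood of the position's own noisy token, the *Bayes factor*, gives the denoiser. Casado Noguerales et al. prove that this conversion recovers the true reverse process.

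Their experiments suggest that the conversion may have some slack. Omitting the factor ruins text samples, but on logic tasks the solve rate of the ancestral sampler recovers as the number of steps grows. Applying the factor twice does less harm than omitting it. Temperature sampling alters the conversion on purpose, and the two papers do so differently: one tempers the denoiser and the other the cavity. The ELBO cannot settle these comparisons, since it also charges for changes of trajectory that do not affect the output. We therefore ask:

<p align="center"><i>Which readings of the cavity still produce valid samples, and how fast?</i></p>

We answer this for a two-parameter family that contains all of these samplers at temperatures up to one. Our contributions are the following.

**(i) The error of every reading.** We determine the worst-case distance to the data support up to constant factors (Theorem 1). The exact conversion lies on the boundary of the region where this distance tends to zero. With three or more tokens, it is the only reading with a polynomial rate.

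**(ii) Consequences for sampling.** An inexact reading can fail at every stopping noise down to $\exp(-L^c)$ on sequences of length $L$ (Corollary 1). The two temperature conventions differ by exactly one logarithmic factor (Corollary 2). The path KL orders the two misreadings in the opposite way to the error (Proposition 2).

**(iii) Matching constructions.** The upper bounds compare the noisy marginals at two noise levels. The main lower bound is an explicit mixture that turns an early sampling bias into invalid tokens at a prescribed late time (§4).

## 2 Readings of the cavity

Let $q_{\rm data}$ be a law on $\mathcal Y^L$, where $\mathcal Y=\{0,\dots,V-1\}$ and $V\ge2$. Uniform diffusion keeps each token with probability $\alpha$ and redraws it uniformly with probability $\beta=1-\alpha$. We run generation on the clock
$$u=\log\frac1\varepsilon,\qquad \varepsilon=\frac{\beta/V}{\alpha+\beta/V}\in[\beta/V,\beta],$$
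over a window $[u_0,U]$ with $u_0>0$. Thus $U=\log(1/\beta)+O(1)$ at the stopping noise $\beta$. With $\operatorname{dist}$ the Hamming distance, the noisy marginal $q_u$ is proportional to
$$F_u(z)=\sum_x q_{\rm data}(x)\,e^{-u\operatorname{dist}(x,z)}.$$

Fix a position $i$ with current token $v=z^i$. Let $\mu(y)$ be its cavity, the probability that the clean token is $y$ given $z^{-i}$. As a function of $y$, $F_u(y,z^{-i})$ is proportional to
$$m(y)=m_\mu(y):=\varepsilon+(1-\varepsilon)\mu(y)\in[\varepsilon,1].$$

**Definition 1 (Reading).** For $a\ge1$ and $\gamma\ge0$, the reading $(a,\gamma)$ is the law
$$\pi(y)\propto\mu(y)^a\,\varepsilon^{\gamma\mathbf 1\{y\ne v\}}.$$

The reading $(1,1)$ is the exact denoiser $\pi^\star$. The sampler $(Z_u)$ starts from $Z_{u_0}\sim q_{u_0}$ and uses $\pi$ as its denoiser. Its rate from $v$ to $y$ is therefore the forward rate times the average, over $x\sim\pi$, of the kernel ratio $q(y\mid x)/q(v\mid x)$. The forward rate on our clock is $V^{-1}\,d\log\alpha/du=\varepsilon\omega$, where $\omega=[(1-\varepsilon)(1+(V-1)\varepsilon)]^{-1}$. Hence position $i$ jumps to $y\ne v$ at rate
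$$A(v,y)=\omega\big[\pi(y)+\varepsilon(1-\pi(y)-\pi(v))+\varepsilon^2\pi(v)\big].\tag{1}$$
This is the ancestral sampler in the limit of small steps. For $\pi=\pi^\star$ it is the true reverse rate $B(v,y)=\varepsilon\omega\,m(y)/m(v)$.

Throughout, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $V,a,\gamma,u_0$. They never depend on $L$ or on the data. By (1),
$$A(v,y)=\pi(y)+O(\varepsilon),\qquad c\varepsilon^2\le A(v,y)\le C.\tag{2}$$

The output $\hat Z$ is either $Z_U$ itself or its *decoding*, in which every position is drawn independently from $\pi^\star$. The results below hold for both choices. The worst-case error is
$$\mathcal E(L,U)=\sup_{q_{\rm data}}\ \frac1L\,\mathbb E\operatorname{dist}(\hat Z,\operatorname{supp}q_{\rm data}).$$

> **Takeaway 1.** The cavity, the initial law and the time integration are all exact here. Any error beyond the stopping noise is caused by the reading.

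## 3 The error of every reading

We first identify the readings that commit no error of their own.

**Proposition 1 (Exact readings).** *If $(a,\gamma)=(1,1)$, or if $(a,\gamma)=(1,0)$ and $V=2$, then $Z_u\sim q_u$ for every data law and every $u$.*

We call these two readings *exact* and all others *inexact*.

**Theorem 1 (Worst-case error).** *For $U\ge C$ and $L\ge U^C$,*
$$\boxed{\ \mathcal E(L,U)\asymp\begin{cases}e^{-U}&\text{for an exact reading},\\[2pt] U^{-a/(a-\gamma)}&\text{for an inexact reading with }\gamma<a,\\[2pt] U^{-1/(a-1)}&\text{for }\gamma=a>1,\\[2pt] 1&\text{for }\gamma>a.\end{cases}\ }$$
*The upper bounds hold for every $L$. The last three lower bounds also hold if the final decoding uses the sampler's own reading.*

The lower bounds need a length that is only polylogarithmic in $1/\beta$. This gives a separation in the length of the sampling window.

**Corollary 1 (Length of the window).** *An exact reading outputs a point of the support with probability at least $1-2L\beta$. For every inexact reading and every large $L$, there is a single data law for which this probability is at most $e^{-c\sqrt L}$ at every stopping noise $\beta\in[\exp(-L^c),\,c]$.*

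Substituting $a=1/T$ in Theorem 1 compares the two temperature conventions.

**Corollary 2 (Where to apply temperature).** *Fix $T\in(0,1)$. In the range of Theorem 1, tempering the cavity has worst-case error $\asymp U^{-1/(1-T)}$. Tempering the denoiser has a worst-case error larger by a factor $\asymp U$.*

The Oracle Distance identity of Casado Noguerales et al. expresses the negative ELBO, up to boundary terms, as the data entropy plus the path KL from the true reverse process. On our window that KL is
$$\mathcal K(U)=\int_{u_0}^U\mathbb E_{z\sim q_u}\sum_i\sum_{y\ne z^i}\Phi\big(B(z^i,y),A(z^i,y)\big)\,du,\qquad \Phi(B,A)=B\log\tfrac BA-B+A.$$

**Proposition 2 (The path KL reverses the order).** *For the reading $(1,2)$, $\mathcal K(U)\le CL$ for every data law and every $U$. For the reading $(1,0)$, $\mathcal K(U)\to\infty$ for every data law of full support.*

Binary tokens give the extreme case: the misread cavity has exact marginals and a divergent path KL.

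> **Takeaway 2.** Too little Bayes factor slows convergence from polynomial to polylogarithmic, and too much prevents it. Apart from the binary exception, the exponents in the exact conversion cannot be relaxed at all.

## 4 Matching upper and lower bounds

Write $\sigma=\gamma/a$, and $\kappa=1/(1-\sigma)$ when $\sigma<1$. Let $R(U)$ denote the right-hand side of Theorem 1.

**Proposition 3 (Upper bounds).** *For every reading, data law and $L$, and for $U\ge C$, we have $\mathbb E\operatorname{dist}(\hat Z,\operatorname{supp}q_{\rm data})\le CL\,R(U)$.*

Roughly, a position moves only when its cavity log-odds exceed $\sigma u$. One move changes $\log F_\vartheta$ by at most $\vartheta$. For $\vartheta$ slightly below $\sigma u$, the moves therefore tend to decrease $\log(F_\vartheta/F_u)$. App. B shows that this potential also decays with time and controls the distance to the support.

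**Proposition 4 (Hard distributions).** *Fix an inexact reading, $U\ge C$ and $L\ge U^C$. There is a data law such that, at every stopping clock in $[U-\frac12,U]$, the output has expected distance at least $cL\,R(U)$ from the support and lies outside it with probability at least $c$. This holds without decoding, with exact decoding, and with decoding by the sampler's own reading.*

For $\gamma\ge a$, independent parity checks suffice (App. C). A violated check spreads the blame over its positions, and the reading is then too reluctant to change any of them.

For $\gamma<a$ the sampler repairs such violations quickly, so a hard law must create errors late. The following heuristic predicts how many. Suppose a rare part of the data lies at distance $k(u)$ from the sampler and is about to dominate the posterior. Waiting for a time $du$ lowers its log-odds by $k\,du$. A move toward it gains $u$, less the $\sigma u$ that the currently dominant part must offer to cause the move. Balance gives $k+(1-\sigma)uk'=0$, so $k\propto u^{-\kappa}$.

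App. D realizes this balance with a mixture that we call a *relay*. A first group of positions detects the sampler's bias and hands the posterior to a rare component. Each component then moves one group of positions, which makes the next component dominant. The last component takes over just before $U$ and declares a fraction $\asymp U^{-\kappa}$ of the tokens wrong.

*Proof of Theorem 1 and Corollary 1.* Propositions 3 and 4 give the theorem, except for the lower bound for exact readings, which is in App. C. The first claim of the corollary is in App. A. For the second, take $\lceil\sqrt L\rceil$ independent copies of the law of Proposition 4, at its minimal length, for each $U\in\frac12\mathbb Z\cap[C,2L^c]$. For small $c$ they fit in $L$ positions, and we pad with constant tokens. The sampler runs independently on independent blocks. At each stopping clock, at least $\sqrt L$ blocks fail independently, each with probability at least $c$. ∎

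**Remark (The final step).** The upper bounds need not survive decoding with the wrong reading. Take $V=2$, the reading $(1,0)$, and data uniform on $\{00,01,10\}$. As $U\to\infty$, the state is $00$ with probability tending to $1/3$. Redrawing both tokens from their cavities then gives $11$ with probability tending to $1/4$. One parallel step can thus spoil a sampler whose marginals were exact.

> **Takeaway 3.** Repairing visible errors does not guarantee a valid output. A biased sampler can enter a rare region of the data, where the oracle later revises which tokens it considers wrong.

## 5 Related work

The cavity parameterization goes back to Sun et al. (2023). Casado Noguerales et al. (2026) and Gourevitch et al. (2026) identify it as the optimum of the bridge plug-in and derive the conversions. The former measure both misreadings and temper after converting. The latter temper the cavity and report better generation. Theorem 1 gives worst-case rates for all of these choices.

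The closest theoretical work is Müller et al. (2026). They expand the reverse rates at small noise and show that coarse multiplicative accuracy identifies the edits that approach the support. Their limit fixes the data law and the state. We bound the output of the whole trajectory uniformly over data laws and lengths, with matching lower bounds.

Convergence analyses such as Ren et al. (2025) and Dmitriev et al. (2026) bound sampling error through the score-entropy loss, which Proposition 2 shows can diverge for a misread oracle. Amin et al. (2026) give a two-bit example in which tempering repairs a finite-step sampler while worsening its loss. That effect concerns factorization error, which is absent in continuous time.

The freedom to add a reversible corrector without changing marginals is known (Campbell et al., 2022, 2024), and Proposition 1 is an instance of it. App. B.1 adapts the entropy method for simulated annealing (Holley and Stroock, 1988; Miclo, 1992). App. D controls empirical frequencies by the standard martingale method for fluid limits (Darling and Norris, 2008).

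## 6 Conclusion

Within the family studied here, the cavity-to-denoiser conversion admits no relaxation that keeps a polynomial rate, apart from omitting the Bayes factor on binary tokens. Theorem 1 gives the exact order of the loss for every other choice.

The results concern a fixed vocabulary and a fixed reading. We have not tracked the dependence of the constants on either, so the theorem makes no numerical prediction for text models. It measures distance to the support, which ignores the relative frequencies of valid samples. Temperatures above one, kernels that mix masking with uniform noise, and finite step sizes remain open.

## A Exact readings and the path KL

*Proof of Proposition 1.* The reading $(1,1)$ gives the true reverse process. For $(1,0)$, equation (1) becomes $A(v,y)=\omega[m(y)-\varepsilon(m(v)-\varepsilon)]$. Hence
$$m(v)A(v,y)-m(y)A(y,v)=\varepsilon\omega\,\big(m(y)-m(v)\big)\big(m(y)+m(v)-\varepsilon\big).$$
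The same expression for $B$ equals $\varepsilon\omega(m(y)-m(v))$. If $V=2$, then $m(y)+m(v)=1+\varepsilon$, so $A$ and $B$ carry the same net flux under $q_u$ along every edge. Thus $q_u$ solves the forward equation of $A$, whose solution is unique. ∎

When $Z_U\sim q_U$, its expected distance to the support is at most $\beta L$, and exact decoding changes at most $\beta L$ positions on average. This proves Proposition 3 for exact readings. With Markov's inequality it also proves the first claim of Corollary 1.

*Proof of Proposition 2.* For $(1,2)$ we have $\pi(x)\le\pi^\star(x)$ for every $x\ne v$. After substituting $\pi(v)=1-\sum_{x\ne v}\pi(x)$, the rate (1) is increasing in each such $\pi(x)$. So $A\le B$, and (2) gives
$$\Phi(B,A)\le B\log(B/A)\le C(1+u)B.$$
Under $q_u$, the mean of $\sum_{y\ne v}B(v,y)$ is $(V-1)\varepsilon\omega$. Integrating proves the first claim.

For $(1,0)$, every cavity entry is at least $q_{\min}=\min_xq_{\rm data}(x)>0$. Thus $A\ge q_{\min}/V$, while $B\le\varepsilon\omega/q_{\min}\to0$. The integrand of $\mathcal K$ is therefore bounded away from zero for large $u$. ∎

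## B Upper bounds

We prove Proposition 3 for the inexact readings with $\gamma\le a$. The case $\gamma>a$ is trivial. The posterior probability that position $i$ is wrong is
$$\zeta_i=\zeta(v):=1-\pi^\star(v)=\varepsilon(1-\mu(v))/m(v).$$
The posterior mean distance $D_u(z)=\sum_i\zeta_i=-\partial_u\log F_u(z)$ is nonincreasing in $u$, because $\log F_u$ is convex in $u$. It bounds the distance from $z$ to the support, and it equals the expected number of positions changed by exact decoding. It therefore suffices to show $\mathbb ED_U(Z_U)\le CL\,R(U)$.

### B.1 No Bayes factor: $\gamma=0$

Let $p_u$ be the law of $Z_u$, which has full support, and put
$$G(u)=\sum_zp_u(z)\log\frac{p_u(z)}{F_u(z)^a}.$$
Fix $i$ and $z^{-i}$. Let $p$ be the conditional law of the $i$-th token under $p_u$, and let $g\propto m^a$ be a probability vector. Then $G'$ is the sum over $i$ of the average over $z^{-i}$ of
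$$a\sum_vp(v)\zeta(v)+\sum_{v,y}p(v)A(v,y)\log\frac{p(y)g(v)}{p(v)g(y)}.\tag{3}$$
The terms with $y=v$ vanish, so we may set $A(v,v):=g(v)$ in this sum.

Since $a\ge1$, we have $g(y)=\pi(y)+O(\varepsilon)$ and $g(y)\ge\varepsilon^a/V$. By (2), $\sum_yA(v,y)=1+O(\varepsilon)$ and
$$A\log\frac Ag\le(A-g)\Big(1+\log\frac Ag\Big)=O((1+u)\varepsilon),$$
where $A=A(v,y)$ and $g=g(y)$. Split the logarithm in (3) as
$$\log\frac{p(y)g(v)e^{a\zeta(v)}}{p(v)A(v,y)}+\log\frac{A(v,y)}{g(y)}-a\zeta(v),$$
and apply $\log x\le x-1$ to the first part. This bounds (3) by
$$\sum_vg(v)\big(e^{a\zeta(v)}-1\big)+O((1+u)\varepsilon).$$
The remaining sum is $O(\varepsilon)$, because $\zeta\le1$ and $g(v)\zeta(v)\le C\varepsilon\,m(v)^{a-1}$.

Hence $G'\le CL(1+u)e^{-u}$. Since $G(u_0)\le au_0L$, we obtain $G(U)\le CL$. The entropy of $p_U$ is at most $L\log V$, so $\mathbb E[-\log F_U(Z_U)]\le CL$. Finally, $-\log F_U=\int_0^UD_s\,ds\ge UD_U$. ∎

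### B.2 A potential at two noise levels: $0<\gamma\le a$

All estimates below are for $u$ larger than a constant $u_*$. Let $\vartheta(u)\in(0,u)$ be increasing, and set
$$W_u=\log\frac{F_{\vartheta}(Z_u)}{F_u(Z_u)}=\int_\vartheta^uD_s(Z_u)\,ds .$$
Then $(u-\vartheta)D_u\le W_u\le(u-\vartheta)D_\vartheta$ and $W_{u_*}\le CL$. At a fixed state, the derivative of $W_u$ is $D_u-\vartheta'D_\vartheta$. Put $\rho_y=m(y)/m(v)$. A jump $v\to y$ changes $W_u$ by at most $\vartheta-\log\rho_y$, and by at most $2u$ in absolute value. By (2),
$$\frac{d}{du}\mathbb EW_u\le-\frac{\vartheta'}{u-\vartheta}\,\mathbb EW_u+\mathbb E\sum_i\Gamma_i+O(Lu\varepsilon),\qquad \Gamma_i=\zeta_i+\sum_{y\ne v}\pi(y)(\vartheta-\log\rho_y).\tag{4}$$

*Moves that raise the potential.* If $\mu(v)\ge\varepsilon$, then $m(v)\le2\mu(v)$, so $\pi(y)\le\varepsilon^\gamma(2\rho_y)^a$. If $\mu(v)<\varepsilon<1/V$, some token other than $v$ has cavity mass at least $1/V$, so $\pi(y)\le(V\mu(y))^a\le(2V\varepsilon\rho_y)^a$. In both cases $\pi(y)\le C(\varepsilon^\sigma\rho_y)^a$. Since $xe^{-ax}\le1$, the positive terms of the sum in $\Gamma_i$ total at most
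$$Ce^{-a(\sigma u-\vartheta)}.\tag{5}$$

*A move that lowers it.* Suppose $\zeta=\zeta_i>0$, and let $y_*$ maximize $\mu$ among the tokens other than $v$. Then $\mu(y_*)/m(v)\ge\zeta/(V\varepsilon)$. As $m\ge\mu$, this gives
$$\rho_{y_*}\ge\frac{\zeta}{V\varepsilon},\qquad \pi(y_*)\ge\frac1{V+(V\varepsilon^{1-\sigma}/\zeta)^a}.\tag{6}$$

**The case $0<\sigma<1$.** Take $\vartheta=\sigma u-(\kappa+1)\log u$. If $\zeta\ge\varepsilon^{(1-\sigma)/2}$, then by (6) the term of $y_*$ in $\Gamma_i$ is at most $-cu\le-\zeta$. Otherwise $\zeta$ is exponentially small. With (5), we get $\Gamma_i\le Cu^{-\kappa-1}$ in both cases. Moreover,
$$\frac{\vartheta'}{u-\vartheta}=\frac{\kappa-1}u+O\Big(\frac{\log u}{u^2}\Big),$$
so (4) has an integrating factor $\asymp u^{\kappa-1}$. It follows that $\mathbb EW_U\le CLU^{1-\kappa}$ and $\mathbb ED_U\le CLU^{-\kappa}$.

**The case $\sigma=1$, $a>1$.** Take $\vartheta=u/a$, so that (5) is exponentially small. If $\zeta\ge\varepsilon^{(1-1/a)/2}$, then by (6) the term of $y_*$ is at most $-cu\zeta^a$. Since $\max_{\zeta\ge0}(\zeta-cu\zeta^a)\le Cu^{-1/(a-1)}$, we get $\Gamma_i\le Cu^{-1/(a-1)}$ for every $\zeta$. Here $\vartheta'/(u-\vartheta)=1/((a-1)u)$, so (4) gives $(u^{1/(a-1)}\mathbb EW_u)'\le CL$. Hence $\mathbb ED_U\le CLU^{-1/(a-1)}$. ∎

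## C Parity blocks

We prove Proposition 4 for $\gamma\ge a$. Let a block of $n\ge2$ tokens be uniform on the sequences that sum to $0$ modulo $V$. Take $n=2$ if $\gamma>a$, and $n=\lceil U^{1/(a-1)}\rceil$ if $\gamma=a>1$.

Any $n-1$ clean tokens are independent and uniform. The cavity is therefore
$$\mu=\alpha^{n-1}\delta_{y^\circ}+(1-\alpha^{n-1})\,\mathrm{unif},$$
where $y^\circ$ makes the noisy block valid. Since $\alpha\le1-\varepsilon$, the ratio of any two cavity entries is at most $C/\min(1,n\varepsilon)$.

At $u_0$ the block is invalid with probability $(1-1/V)(1-\alpha^n)\ge c$. While $n\varepsilon\ge1$, each rate (1) is within a constant factor of its value $r(u)$ for a uniform cavity, which does not depend on $v$ or $y$. The probability $P$ of being invalid thus satisfies
$$P'\ge n\,r(u)\,[c(1-P)-CP],$$
and stays bounded below until the clock $\max(u_0,\log n)$.

After that clock,
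$$\pi(y)/\pi(v)\le C\varepsilon^{\gamma-a}n^{-a}\qquad(y\ne v).\tag{7}$$
By (2), the total jump rate of the block is at most $C(\varepsilon^{\gamma-a}n^{1-a}+n\varepsilon)$. Its integral up to $U$ is $O(1)$ for both choices of $n$. So with probability at least $c$ the block is invalid and does not move again.

Bound (7) also holds for the reading $(1,1)$. Either decoding therefore leaves the block unchanged with probability at least $(1+C/n)^{-n}\ge c$. Taking $\lfloor L/n\rfloor$ independent blocks, padded with constant tokens, gives an expected distance of at least $cL/n$. ∎

For an exact reading, take $n=2$. At $U$ each block is invalid with probability $(1-1/V)(1-\alpha^2)\ge\beta/2$, and exact decoding leaves it unchanged with probability at least $c$. This proves the first lower bound of Theorem 1.

## D The relay

We prove Proposition 4 for an inexact reading with $\gamma<a$. The constants $\tau\ge1$, $K\ge2$ and $u_1$ are chosen in this order, each large enough given the previous ones, and then $U$ is taken large. The constants $c,C$ in the estimates below do not depend on $K$ or $u_1$. Put $\xi=U^{-3K-3}$.

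For a group of positions, let $P_u$ be the empirical law of its tokens and $\bar\pi_u$ the average of its readings. By (2), $P_u(y)$ has drift $\bar\pi_u(y)-P_u(y)+O(\varepsilon)$. Call the group *quiet* if the martingale part of every $P_u(y)$ stays within $\xi$ of zero on $[u_0,U]$. For a quiet group, variation of constants and integration by parts give
$$P_u(y)=\int_{u_0}^ue^{-(u-s)}\bar\pi_s(y)\,ds+O\big((1+u)e^{-u}+\xi\big).\tag{8}$$
By Doob's inequality, a group of $n'$ positions fails to be quiet with probability at most $CU/(n'\xi^2)$.

### D.1 A trigger that detects the bias

This is the only step that uses inexactness.

**Lemma 1 (Trigger).** *There is $\tau\ge1$ such that, for every large $u_1$, there are laws $\nu,\nu'$ on $\mathcal Y$ and numbers $0<\theta_0\le\min(b_0,1)$ with the following property for large $U$. Consider a quiet group whose initial frequencies are within $\xi$ of those of $\nu$ noised to the clock $u_0$. Suppose that before the clock $u\le U$ all its cavities are mixtures of $\nu$ and $\nu'$, and that from $u_1+\tau$ on the weight of $\nu$ is at most $e^{-U^2/2}$. Then*
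$$\Lambda_u:=\sum_yP_u(y)\log\frac{m_{\nu'}(y)}{m_\nu(y)}\quad\begin{cases}\le b_0-\theta_0&\text{if }u\le u_1-\tau,\\ \ge b_0+\theta_0&\text{if }u\ge u_1+\tau.\end{cases}$$

*Proof.* Each of the two cases uses a small number $\eta$, and we write $r=\eta(e^u-1)$.

**The case $a+\gamma>1$.** Take
$$\tau=1,\qquad\eta=e^{-u_1},\qquad\nu=(1-\eta)\delta_1+\eta\delta_0,\qquad\nu'=\delta_1.$$
Here $o(1)$ tends to zero as $u_1\to\infty$, with $U$ large given $u_1$.

Let $A^1$ be the generator (1) with $\pi=\delta_1$. The noised law $k_u$ of $\delta_1$ solves its forward equation. Under $A^1$, every other token jumps to $1$ at rate $\omega=1+O(\varepsilon)$. Its evolution from $s$ to $u$ therefore contracts zero-sum vectors in $\ell^1$ by a factor $Ce^{-(u-s)}$. The actual rates differ from $A^1$ by $O(1-\pi(1))$.

We have $1-\pi(1)\le(2\eta)^a\varepsilon^\gamma$ at positions showing $1$, and $1-\pi(1)\le(2\eta)^a\varepsilon^{-\gamma}$ elsewhere. Put $E_u=e^u\|P_u-k_u\|_1$. The fraction of positions not showing $1$ is at most $(V+E_u)\varepsilon$. Variation of constants gives
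$$E_u\le C\eta+Ce^u\xi+C\eta^a\int_{u_0}^u\big[e^{(1-\gamma)s}+e^{\gamma s}(1+E_s)\big]\,ds.$$
Since $a>\max(1-\gamma,\gamma)$, Gronwall's inequality gives $E_u=o(1)$ for $u\le u_1+1$. After that clock, $1-\pi(1)\le\xi$. Hence $\|P_u-k_u\|_1\le o(1)\,\varepsilon+C\xi$ throughout.

The logarithms in $\Lambda_u$ are at most $\min(2\eta e^u,u)$ in absolute value. Replacing $P_u$ by $k_u$ thus changes $\Lambda_u$ by $o(\eta)$. Using $k_u(0)=\varepsilon k_u(1)$ and $(1-\varepsilon)k_u(1)=\alpha$, we find
$$\Lambda_u/\eta=\alpha\,\varphi(r)+o(1),\qquad\varphi(r)=1-\frac{\log(1+r)}r.$$
The function $\alpha\varphi(r)$ increases with $u$, and at $u_1\pm1$ it equals $\varphi(e^{\pm1})+o(1)$. So we may take $b_0=\eta(\varphi(e)+\varphi(1/e))/2$ and $\theta_0=\eta(\varphi(e)-\varphi(1/e))/4$.

**The case $(a,\gamma)=(1,0)$, $V\ge3$.** Take
$$\nu=\tfrac12(\delta_0+\delta_1),\qquad\nu'=(1-\eta)\nu+\eta\delta_2,\qquad b_0=\eta u_1/2,\qquad\theta_0=\eta,$$
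where $\eta\le e^{-u_1}$ is small given $u_1$.

A position showing $0$ or $1$ jumps to $2$ at rate $\mu(2)+\varepsilon/2+O(\varepsilon^2+\varepsilon\eta)$. By (8), the other positions form a fraction $O(\eta+(1+u)\varepsilon+\xi)$. Repeating the derivation of (8) with this sharper drift gives
$$P_u(2)=\int_{u_0}^ue^{-(u-s)}\bar\pi_s(2)\,ds+\frac{u\varepsilon}2+O(\varepsilon+\eta u\varepsilon+\xi).$$
Also, $\Lambda_u-P_u(2)\log(1+r)\in[-2\eta,0]$.

For $u\le u_1-\tau$, it follows that $\Lambda_u/\eta\le e^uP_u(2)\le u/2+C$. This is at most $u_1/2-1$ if $\tau$ is a large constant. For $u\ge u_1+\tau$,
$$\frac{\Lambda_u}\eta\ge\big[(\tfrac12-C\eta)u-C\big](1-\varepsilon)\frac{\log(1+r)}r+\big(1-e^{-(u-u_1-\tau)}\big)\log(1+r)-3 .$$
The first two terms are nonnegative, and we show that one of them exceeds $u_1/2+4$.

- If $r\le1/u_1$, the first term is at least $(u_1+\tau)/2-C$.
- If $r\ge e^{3u_1}$, then $u\ge3u_1$ and the second term is at least $u_1$.
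- Otherwise $u\ge\log(1/(\eta u_1))$ and $\log(1+r)/r\ge e^{-3u_1}$, so the first term tends to infinity as $\eta\to0$. ∎

### D.2 The construction

**Clocks.** Let $\bar\Delta(u)=\min(u^{1/4},K\log U)$. Choose $u_1<\dots<u_J=U-3\tau-9$ with gaps
$$\Delta_j=u_{j+1}-u_j\in[\bar\Delta(u_j),3\bar\Delta(u_j)].$$
This is possible by taking minimal steps until one allowed step reaches the endpoint. Put $u_{J+1}=U-\tau-4$, so that $\Delta_J=2\tau+5$. Define tolerances by
$$\tau_1=\tau,\qquad\tau_{j+1}=\tau_j+\frac{2\kappa(\tau+1)+1}{u_j}\quad(j<J),\qquad\tau_{J+1}=\tau+3.$$
Comparison with $\int du/(u\bar\Delta(u))$ gives $\sum_{j<J}1/u_j\le C(u_1^{-1/4}+1/K)$, so $\tau_J\le\tau+1$. Write $u_j^\pm=u_j\pm\tau_j$. The intervals $[u_j^-,u_j^+]$ are disjoint, and $u_{J+1}^+=U-1$.

**Parameters.** For $1\le j\le J$, put
$$h_j=\sigma u_j+\sqrt{u_j},\qquad\eta_j=e^{-h_j},\qquad b_j=e^{-\Delta_j}(u_{j+1}-h_j),\qquad\lambda_j=u_j-\sqrt{u_j}.$$
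For $j<J$ we have $b_j\le1$ and $\lambda_{j+1}-\lambda_j\ge3$. Also $b_J\asymp U$, $b_J\le U$ and $h_J+2b_J\le\lambda_J$.

**Group sizes.** Let $n\ge U^{6K+10}$. Writing $N_j=n_j+\dots+n_J$, set $n_J=n$ and
$$n_j=\Big\lceil N_{j+1}\frac{\lambda_{j+1}-\lambda_j}{\lambda_j-h_j-2}\Big\rceil\ \ (1\le j<J),\qquad n_0=\Big\lceil\frac{4u_1N_1}{\theta_0}\Big\rceil,\qquad n_{J+1}=2\Big\lfloor\frac{nb_J}{8U}\Big\rfloor .$$
All sizes are at least $n/U$, and $cn\le n_{J+1}\le n$. For $1\le j<J$,
$$n_{j+1}\le u_jn_j,\qquad n_j(h_j+2)\le N_j\lambda_j-N_{j+1}\lambda_{j+1}.\tag{9}$$
The recursion also gives
$$\log\frac{N_j}{N_{j+1}}\le\frac{\Delta_j}{(1-\sigma)u_j-2\sqrt{u_j}-2}+\frac1n\le\kappa\log\frac{u_{j+1}}{u_j}+C\Delta_ju_j^{-3/2}+\frac1n .$$
Summing yields $N_1\le CU^\kappa n$. The total length is therefore at most $C_1U^\kappa n$, with $C_1$ independent of $U$ and $n$. Given $L$, we take $n=\lfloor L/(C_1U^\kappa)\rfloor$ and pad with constant tokens.

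**The data law.** It is a mixture of components $k=0,\dots,J+1$. Within component $k$, the groups $0,\dots,J+1$ are independent.

- Group $0$ is i.i.d. $\nu$ if $k=0$, and i.i.d. $\nu'$ otherwise.
- Group $j\in\{1,\dots,J\}$ is all zeros if $k<j$, i.i.d. $(1-\eta_j)\delta_1+\eta_j\delta_0$ if $k=j$, and all ones if $k>j$.
- Group $J+1$ is split into pairs. It is all zeros if $k\le J$. If $k=J+1$, its pairs are independent and uniform on $\{01,10\}$.

With $h_{J+1}:=0$, the mixture weights are determined by
$$\log\frac{w_1}{w_0}=-n_0b_0+n_1h_1,\qquad\log\frac{w_{j+1}}{w_j}=n_jb_j+n_{j+1}h_{j+1}\quad(1\le j\le J).$$
By (9), $\sum_{j=1}^Jn_j(h_j+b_j)\le u_1N_1$. Hence $w_k\le e^{-N_1}w_0$ for $k\ge1$.

**The good event.** We require that every group is quiet, that group $0$ starts as in Lemma 1, and that the martingale part of the fraction of $00$ pairs in group $J+1$ stays within $\xi$ of zero. There are $O(U)$ groups, and $Z_{u_0}$ comes from component $0$ with overwhelming probability. The inequalities of Doob and Chebyshev bound the failure probability by $CU^3/(n\xi^2)\le C/U$. From now on we work on this event.

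### D.3 The posterior follows the schedule

Let $S_k=\log w_k+\log F_u^{(k)}(Z_u)$, where $F^{(k)}$ is $F$ for component $k$. The posterior of component $k$ is proportional to $e^{S_k}$. Consecutive components differ on two groups, so
$$S_{j+1}-S_j=Y_j+X_{j+1}\qquad(0\le j\le J),$$
where $Y_0=n_0(\Lambda_u-b_0)$ and $|X_{J+1}|\le n_{J+1}u\le nb_J/4$. For $1\le j\le J$, let $f_j$ and $f_j'$ be the fractions of zeros and ones in group $j$. Then
$$\begin{aligned}X_j/n_j&=h_j+f_j\log\big(\varepsilon+(1-\varepsilon)\eta_j\big)+f'_j\log\frac{1-(1-\varepsilon)\eta_j}{\varepsilon},\\ Y_j/n_j&=b_j-f_j\log\big(1+\eta_j(e^u-1)\big)-f'_j\log\big(1-(1-\varepsilon)\eta_j\big).\end{aligned}$$
These formulas give
$$0\le\frac{X_j}{n_j}\le\log(1+e^{h_j-u})+2u(1-f_j),\qquad\frac{X_j+Y_j}{n_j}=h_j+b_j-u(f_j-f'_j).\tag{10}$$
Call component $k$ *negligible* if $S_k\le\max_lS_l-U^2$.

**Lemma 2 (Schedule).** *For $1\le j\le J+1$, the components $k\ge j$ are negligible when $u\le u_j^-$, and the components $k<j$ are negligible when $u\ge u_j^+$.*

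*Proof.* We assume the claim at all clocks before $u$ and prove it at $u$, with $2U^2$ in place of $U^2$. Paths are right-continuous, so the claim then persists slightly beyond $u$. Applied to the infimum of the clocks at which it fails, this proves the lemma.

*Step 1: the frequencies.* Leaving out one position changes posterior odds by a factor of at most $e^U$. Negligible components therefore have total weight at most $e^{-U^2/2}$ in every cavity. In particular, Lemma 1 applies to group $0$.

If $\mu(y)\ge1-\eta'\ge\frac12$, then $1-\pi(y)\le e^{\gamma s}(2\eta')^a$ at the clock $s$. Hence in group $j\ge1$ we have $1-\pi(0)\le e^{-\sqrt s/2}$ for $s\le u_j^-$. For $j\le J$ and $s\ge u_j^+$, we have $1-\pi(1)\le e^{-\sqrt s/2}$. Indeed, before $u_{j+1}^+$ we may take $\eta'=2\eta_j$, which gives the bound $4^ae^{\gamma(s-u_j)-a\sqrt{u_j}}$ with $s-u_j=O(u_j^{1/4})$. Afterwards we may take $\eta'=e^{-U^2/2}$.

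Put $\operatorname{err}(u)=e^{-\sqrt u/2}+\xi$. Then (8) yields
$$\begin{aligned}f_j&\ge1-C\operatorname{err}(u)&&\text{if }u\le u_j^-,\\ f_j&\ge e^{-(u-u_j^-)}-C\operatorname{err}(u)&&\text{if }u\ge u_j^-,\\ f_j&\le e^{-(u-u_j^+)}+C\operatorname{err}(u)&&\text{if }u\ge u_j^+.\end{aligned}\tag{11}$$
The first line also holds for the fraction of zeros in group $J+1$.

*Step 2: the first handover.* If $u\le u_1^-$, Lemma 1 gives, for every $k\ge1$,
$$S_k-S_0\le-n_0\theta_0+\sum_{j=1}^Jn_j(h_j+b_j+u)+n_{J+1}u\le-u_1N_1.$$
If $u\ge u_1^+$, it gives $S_1-S_0\ge n_0\theta_0$. Both margins exceed $2U^2$.

*Step 3: the later handovers.* Let $1\le j\le J$ and $u\ge u_j^-$. Then
$$Y_j/n_j=b_j-f_j\,(u-h_j)+O(e^{-\sqrt{u_j}}).$$
The function $\psi(u)=e^{-(u-u_j)}(u-h_j)$ satisfies $\psi(u_{j+1})=b_j$ and $(\log\psi)'\le-1+2\kappa/u_j$. Put
$$\chi_j=\tau_{j+1}(1-2\kappa/u_j)-\tau_j .$$
The tolerances were chosen so that $\chi_j\ge1/u_j$ for $j<J$, and $\chi_J\ge1$. By (11), up to an error $Cu\operatorname{err}(u)$,
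$$\begin{aligned}f_j\,(u-h_j)&\ge e^{-\tau_j}\psi(u)\ge e^{\chi_j}b_j&&\text{if }u\le u_{j+1}^-,\\ f_j\,(u-h_j)&\le e^{\tau_j}\psi(u)\le e^{-\chi_j}b_j&&\text{if }u\ge u_{j+1}^+.\end{aligned}$$

It remains to account for $X_{j+1}$. For $j=J$ we have $|X_{J+1}|\le nb_J/4$. For $j<J$ we have $X_{j+1}\ge0$, and if $u\le u_{j+1}^-$ then (9)–(11) give $X_{j+1}\le Cn_ju^2\operatorname{err}(u)$.

All errors, divided by $n_j$, are thus $O(u_j^2e^{-\sqrt{u_j}/2}+U^2\xi)$. For large $u_1$ and $U$, this is an arbitrarily small fraction of
$$b_j/u_j\ge c\max\big(e^{-3u_j^{1/4}},U^{-3K}\big).$$
Therefore $S_{j+1}-S_j$ is negative if $u\in[u_j^-,u_{j+1}^-]$ and positive if $u\ge u_{j+1}^+$. In both cases its absolute value is at least $n_jb_j/(4u_j)\ge2U^2$.

*Step 4: no later component takes over early.* Let $1\le j<J$, $u\in[u_j^-,u_{j+1}^-]$ and $k\ge j+2$. Since $X_{j+1}\ge0$,
$$S_k-S_{j+1}\le\sum_{l=j+1}^{k-1}(X_l+Y_l)+X_k .$$
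By (11), $2u(1-f_l)\le1$ for $j<l\le J$. For $j<l<J$, equations (9) and (10) then give
$$X_l+Y_l\le n_l(h_l+2-u)\le N_l(\lambda_l-u)-N_{l+1}(\lambda_{l+1}-u).$$
Note that $\lambda_{j+1}\le u-3$, because $\Delta_j\le3u_j^{1/4}$.

If $k\le J$, then (10) gives $X_k\le N_k((\lambda_k-u)_++2)$. The sum telescopes, so
$$S_k-S_{j+1}\le N_{j+1}(\lambda_{j+1}-u)+N_k\big((u-\lambda_k)_++2\big)\le N_{j+1}\big(\lambda_{j+1}-\min(u,\lambda_k)+2\big)<0 .$$
If $k=J+1$, then $X_J+Y_J+X_{J+1}\le n(h_J+2b_J-u)\le N_J(\lambda_J-u)$. Hence $S_k-S_{j+1}\le N_{j+1}(\lambda_{j+1}-u)<0$.

*Conclusion.* If $u\ge u_j^+$ and $k<j$, then $S_k\le S_{k+1}-2U^2$ by Steps 2 and 3. If $j$ is the smallest index with $u\le u_j^-$, then $S_k\le S_{j-1}-2U^2$ for all $k\ge j$ by Steps 2–4. ∎

### D.4 The output is far from the support

By (11), a fraction $1-o(1)$ of the pairs of group $J+1$ show $00$ at the clock $u_{J+1}^-=U-2\tau-7$. By (2), a pair leaves $00$ at rate at most $3$ from then on. On the good event, a fraction at least $c$ of the pairs therefore show $00$ throughout $[U-1,U]$.

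On this interval, Lemma 2 makes every component except $J+1$ negligible. A position in a $00$ pair thus has a cavity supported on $\{0,1\}$, with $\mu(0)\le2\varepsilon\mu(1)$. Since $\gamma\le a$, both $\pi(1)$ and $\pi^\star(1)$ are at least $1/(1+2^a)$. By (8), a fraction at least $c$ of group $J+1$ shows $1$ at every clock in $[U-\frac12,U]$.

At such a clock, the ones put $Z_u$ at distance at least $cn$ from the supports of components $0,\dots,J$. The $00$ pairs put it at distance at least $cn$ from the support of component $J+1$.

Under either decoding, each $00$ pair independently becomes $11$ with probability at least $c$. No component allows $11$, so the decoded sequence is also at distance at least $cn$ from the support, with probability $1-o(1)$. Since $n\asymp LU^{-\kappa}$, Proposition 4 follows. ∎
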